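# Closing the Duality Gap with Separable Subproblems: the Role of the Augmenting Function

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider nonconvex, possibly mixed-integer problems in which $N$ blocks are tied by $m$ equality constraints. Each block contributes a vector in the unit cube, and an exact penalty parameter $\bar r$ is known. We count the rounds of blockwise augmented Lagrangian subproblems, solved globally, that are needed to reach infeasibility $\varepsilon$ and objective error $\bar r\varepsilon$. The coordinator's own computations are not counted. With the $\ell_1$-norm as augmenting function, $(2m/\varepsilon)^{O(m^2)}\log N$ rounds suffice. With the $p$-th power of the Euclidean norm, $p\ge2$, and for fixed $m\ge2$ and $\varepsilon\le1/4$, the optimal number of rounds is $N^{(m-1)/p}$, up to a factor $O(\log^2N)$. The lower bound holds for every adaptive randomized method that accesses the blocks only through such subproblems. Quadratic subproblems, like those in ADMM, therefore scale exponentially worse in the number of blocks than $\ell_1$ subproblems. An exponential dependence on $m$ is unavoidable for every augmenting function.

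**Keywords** Augmented Lagrangian duals · Decomposition · Oracle complexity · Shapley–Folkman lemma

**Mathematics Subject Classification** 90C26 · 90C11 · 49M27 · 90C60

## 1 Introduction

This work deals with problems that would split into $N\ge2$ independent pieces if $m$ equality constraints were removed:

$$\mathtt{PV}:=\min_{x\in X}\ \varphi(x):=\sum_{i=1}^N\varphi_i(x_i)\quad\text{s.t.}\quad h(x):=\sum_{i=1}^Nh_i(x_i)-b=0 .\tag{1}$$

Here $X=\prod_iX_i$, the sets $X_i$ are nonempty and compact, and $\varphi_i:X_i\to\mathbb R$ and $h_i:X_i\to[0,1]^m$ are continuous. The range of $h_i$ is a normalization, which measures infeasibility relative to the size of one block. No convexity is assumed. In unit commitment, for instance, the blocks are generating units and the constraints express that demand is met.

Classical Lagrangian relaxation preserves the separability of (1). By the Shapley–Folkman lemma, it yields points whose error is comparable to the contribution of about $m$ blocks, however large $N$ is [Sta69], [AE76], [DA24]. Further dual iterations do not remove this error. Augmented Lagrangians do remove it [RW98, Chap. 11K], [FAS17], but their penalty term couples all the blocks. The question of designing separable exact algorithms from this duality theory was raised in [GAD20].

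Cordova, de Oliveira and Sagastizábal [COS22] address that question with a bundle method that tolerates inexact minimization of the augmented Lagrangian. For unit commitment they duplicate variables and proceed as in the alternating direction method of multipliers (ADMM). Each block then solves subproblems of the form

$$\min_{x_i\in X_i}\ \varphi_i(x_i)+\langle y_i,h_i(x_i)\rangle+r_i\,\sigma\big(h_i(x_i)-z_i\big),\tag{2}$$

with a price $y_i$, a center $z_i$, a penalty $r_i\ge0$ and an augmenting function $\sigma$. The accuracy of their method is that of its inner procedure, for which no a priori error bound is given. This leaves a basic question open. *How many rounds of subproblems (2) does it take to close the duality gap, and how does the answer depend on $\sigma$?*

The available guarantees deteriorate quickly with $N$. The globally convergent $\ell_1$ methods in [SSY24] have bounds that are exponential in the dimension of the coordinating variable, which is of order $mN$ for (1). The dual dynamic programming bounds in [ZS22], applied with one stage per block, grow at least like $(N/\varepsilon)^m$. The same number results from tabulating each block on a grid of mesh $\varepsilon/N$, and it looks natural, since $N$ blocks must share one error budget. Decomposable duals with no gap are built in [CDX24] and [ZJ26] for consensus constraints, using exponentially many multipliers or nonlinear price functions. The approximation schemes in [Bri+25] allow a constraint violation like ours, but work with explicitly given integer programs.

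We show that the power of $N$ can be eliminated, and that whether it can depends on $\sigma$. Suppose an exact penalty parameter is known (Assumption 1), and fix $m\ge2$ and $\varepsilon\le1/4$. The number of rounds then has the following order.

| $\sigma$ in (2) | Necessary | Sufficient |
|---|---|---|
| $\ell_1$-norm | | $\log N$ |
| squared Euclidean norm | $N^{(m-1)/2}$ | $N^{(m-1)/2}\log^2N$ |
| $p$-th power of the Euclidean norm, $p\ge2$ | $N^{(m-1)/p}$ | $N^{(m-1)/p}\log^2N$ |
| Euclidean norm, $m\ge3$ | $N^{(m-2)/2}$ | $N^{m-1}\log^2N$ |

With the $\ell_1$-norm, closing the gap thus has the same dependence on $N$ as solving the classical dual by the center-of-gravity method. The last row shows that exactness of the penalty does not explain this, because all norms give exact penalties on the same problems.

Our method maintains a convex set $F\subset\mathbb R^m$ of residuals that can be corrected by cheap, short moves between points already computed. Prices are taken from a net in the polar set of $F$, whose size is bounded independently of $N$. After the blocks have answered, either their answers can be assembled into an approximate solution, or the volume of $F$ has doubled.

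Several ingredients have precedents. Convexifying within small cells is the basis of [Bri+25]. The Steinitz lemma is combined with the pigeonhole principle in [EW20]. The set $F$ is akin to a Macbeath region, and such regions are used with repair arguments for integer programs in [CMZ26]. Progress by doubling a determinant appears in [AK08], and one-sided piecewise linear penalties in [DX24]. To our knowledge, the logarithmic bound and the exponents in the table are new.

Section 2 fixes the computational model and extracts what is needed from the classical dual. Section 3 presents a conceptual scheme and proves its finite termination. Section 4 implements the scheme with subproblems (2). Lower bounds are the subject of Section 5, and Section 6 has some final comments.

## 2 Primal and dual preliminaries

Throughout, $\|\cdot\|$ is the $\ell_\infty$-norm, $e_k$ is the $k$-th unit vector, and $\varepsilon\in(0,1]$. Constants hidden in $O(\cdot)$ are absolute unless $m$ and $\varepsilon$ are said to be fixed.

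### 2.1 Approximate solutions and separable methods

**Assumption 1 (Strong duality)** *Problem (1) is feasible, and a number $\bar r>0$ is known such that $\varphi(x)+\bar r\|h(x)\|\ge\mathtt{PV}$ for all $x\in X$.*

Such a number exists whenever the sharp augmented Lagrangian dual has a solution. This includes mixed-integer linear and convex quadratic programs with rational data [FAS17], [GAD20]. Corollary 2 states what remains true without the assumption.

We call $x\in X$ an *$\varepsilon$-solution* if

$$\varphi(x)+2\bar r\|h(x)\|\le\mathtt{PV}+\bar r\varepsilon .$$

By Assumption 1, this implies $\|h(x)\|\le\varepsilon$ and $|\varphi(x)-\mathtt{PV}|\le\bar r\varepsilon$. Dividing the objective by $\bar r$, we take $\bar r=1$. We fix a solution $x^*$ of (1), and note that feasibility gives $\|h(x)\|\le N$ on $X$.

A *separable method* for $\sigma$ knows $N,m,b,\bar r,\varepsilon$ and proceeds in *rounds*. In one round it sends each block an arbitrary triple $(y_i,z_i,r_i)$. It receives a global minimizer of (2), together with the values of $\varphi_i$ and $h_i$ at that point. The points returned so far by block $i$ form its *pool* $P_i$, and the output must lie in $P:=\prod_iP_i$. Computations between rounds are unrestricted. Our upper bounds hold whichever minimizers are returned.

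### 2.2 Rounding and reduced costs

A *mixture* $\mu=(\mu_1,\dots,\mu_N)$ consists of a probability measure $\mu_i$ on each pool. Separable functions are extended to mixtures by taking expectations. For example, $h(\mu)=\sum_ih_i(\mu_i)-b$.

The Shapley–Folkman lemma [Sta69] states that any point of $\sum_i\operatorname{conv}A_i\subset\mathbb R^n$ is a sum of points of the sets $\operatorname{conv}A_i$, all but at most $n$ of which lie in $A_i$. We use it in the following form.

**Lemma 1 (Rounding)** *For each $i$, let $\mu_i$ be a probability measure with finite support $S_i$, and let $f_i:S_i\to\mathbb R$ and $g_i:S_i\to\mathbb R^d$. There exist $s_i\in S_i$ such that $\sum_if_i(s_i)\le\sum_if_i(\mu_i)$ and, for each coordinate $k$,*

$$\Big|\sum_ig_{ik}(s_i)-\sum_ig_{ik}(\mu_i)\Big|\le(d+1)\max_i\max_{s,s'\in S_i}|g_{ik}(s)-g_{ik}(s')| .$$

*Proof* Apply the Shapley–Folkman lemma to the sets $(f_i,g_i)(S_i)\subset\mathbb R^{d+1}$. For each of the at most $d+1$ exceptional indices, let $s_i$ minimize $f_i$ over $S_i$. □

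Let $g(y):=\min_{x\in X}\{\varphi(x)+\langle y,h(x)\rangle\}$ be the classical dual function. A price $\bar y$ defines the *reduced costs*

$$c_i(x_i):=\varphi_i(x_i)+\langle\bar y,h_i(x_i)\rangle-\min_{X_i}\{\varphi_i+\langle\bar y,h_i\rangle\}\ \ge0 .$$

Their sum is $c(x)=\varphi(x)+\langle\bar y,h(x)\rangle-g(\bar y)$. We write $c^*:=c(x^*)=\mathtt{PV}-g(\bar y)$ and $G:=m+2$.

**Lemma 2 (Initialization)** *Under Assumption 1, $O(m\log N)$ rounds with zero penalties yield a price $\bar y$, its reduced costs, and a mixture $\bar\mu$ such that*

$$\|\bar y\|_1\le2,\qquad c^*\le G,\qquad c(\bar\mu)\le1,\qquad\|h(\bar\mu)\|\le G .$$

*Proof* Maximize $g$ over $\{\|y\|_1\le2\}$ by the center-of-gravity method, using one round per step, and let $\bar y$ be the best iterate. For a concave function with oscillation $V$, the error after $k$ steps is at most $(1-1/e)^{k/m}V$ [NY83].

The same run is valid for the final cutting-plane model of $g$, whose oscillation is at most $4N$. After $O(m\log N)$ steps, the maximum of that model is therefore at most $g(\bar y)+1$. The minimax theorem gives a mixture with

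$$\varphi(\bar\mu)+2\|h(\bar\mu)\|\le g(\bar y)+1 .$$

In particular $c(\bar\mu)\le1$. Lemma 1 and Assumption 1 give $\varphi(\bar\mu)+\|h(\bar\mu)\|+m+1\ge\mathtt{PV}$. Combining the two inequalities, $c^*+\|h(\bar\mu)\|\le m+2$. □

From now on $\bar y$, $c$ and $\bar\mu$ are fixed. Since $\|\bar y\|_1\le2$,

$$c(x)+4\|h(x)\|\le c^*+\varepsilon\quad\Longrightarrow\quad x\text{ is an }\varepsilon\text{-solution}.\tag{3}$$

## 3 A conceptual scheme for closing the gap

Assumption 1 is in force throughout this section.

### 3.1 Parameters and probes

We use the following parameters:

$$\begin{gathered}
R=4G+8,\qquad\gamma=\frac{\varepsilon}{16(m+1)},\qquad\theta=\frac\gamma{G+1},\qquad\delta=\frac\gamma{2(m+1)},\\
M=\Big\lceil\frac{8R}\gamma\Big\rceil^{m+1},\qquad\tau=\frac\gamma{10RM},\qquad\kappa=\frac\tau{m(m+1)},\qquad\Lambda=\frac{G+1}\tau,\qquad B=\Lambda+1,\\
\lambda_0=\frac\gamma{2(G+3)},\qquad s=\frac{\lambda_0}{(m+1)(4m+2)},\qquad a=\frac{s\kappa}{4m^2}.
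\end{gathered}$$

None of them depends on $N$. All of them, and their inverses, are at most $(2m/\varepsilon)^{O(m)}$.

For a price $y$, put $f_i:=c_i+\langle y,h_i\rangle$. Call $\hat x\in X_i$ *relevant* if $c_i(\hat x)\le G$. Every component of $x^*$ is relevant.

**Definition 1 (Probe)** A *probe* at a price $y$ with $\|y\|_1\le B$ is a sequence of rounds after which the following holds. For every $i$ and every relevant $\hat x\in X_i$, there is $x\in P_i$ such that

$$f_i(x)\le f_i(\hat x)+\theta\big(c_i(\hat x)+1/N\big),\tag{4}$$

$$|h_{ik}(x)-h_{ik}(\hat x)|\le\delta\quad\text{for all $k$ with }|y_k|\ge a.\tag{5}$$

A probe must nearly match the value of $\hat x$, but it need only locate $\hat x$ with a precision independent of $N$. The function $\sigma$ enters the analysis only through the cost of a probe.

### 3.2 The set of correctable residuals

Let $J\subset\{1,\dots,m\}$. Two points $x,x'\in P_i$ form a *$J$-pair* if $|h_{ik}(x)-h_{ik}(x')|\le2\delta$ for all $k\notin J$. A mixture is *$J$-narrow* if, for each $i$, any two points in the support of $\mu_i$ form a $J$-pair.

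A *$J$-coupling* consists of a probability measure on the $J$-pairs of each block. We denote it by its two marginal mixtures $(\mu,\mu')$. Every mixture $\nu$ gives a *diagonal* $J$-coupling $(\nu,\nu)$, supported on pairs of equal points. Define

$$F_J:=\big\{w\in\mathbb R^m:\ c(\mu)+c(\mu')+\|h(\mu)+w\|+\|h(\mu')-w\|\le R\ \text{ for some $J$-coupling }(\mu,\mu')\big\}.$$

This is a polytope determined by the pools. It is symmetric about the origin, and it grows with $J$ and with the pools. The coupling $(\bar\mu,\bar\mu)$ and the bound $\|h\|\le N$ give

$$[-1,1]^m\subset F_J\subset[-N-R,N+R]^m.\tag{6}$$

Once a coordinate is known to be easily correctable, moves no longer need to be short in that coordinate. Accordingly, set

$$J_0:=\emptyset,\qquad J_{l+1}:=\{k:\ e_k\in\kappa F_{J_l}\}.$$

By induction, these sets increase with $l$ and with the pools. In particular $J_m=J_{m+1}$. We put $F:=F_{J_m}$, which also grows with the pools.

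### 3.3 Primal recovery

To correct a residual, some blocks have to be moved to the points of a coupling. These moves may be long. The next lemma selects the blocks so that the long moves cancel.

**Lemma 3 (Correcting a residual)** *Let $\mu$ be a $J$-narrow mixture with $c(\mu)\le G+1$ and $h(\mu)=u+v$, where $\|u\|\le1$ and $v\in\tau F_J$. There exists $x\in P$ with $c(x)\le c(\mu)+2\gamma$ and $h(x)=u+u'+v'$, where $\|u'\|\le3\gamma$, $\|v'\|\le m+1$, and $v'$ is supported on $J$.*

*Proof* Let $w:=-v/\tau$, and take a coupling $(\nu,\nu')$ certifying that $w\in F_J$. Its average with the diagonal coupling $(\nu',\nu')$ has marginals $\frac12(\nu+\nu')$ and $\nu'$. The first marginal has residual of norm at most $R/2$, and the two reduced costs sum to at most $3R/2$. Apply Lemma 1 to these measures on pairs, with $d=2m$. We obtain $x^0,x^1\in P$ such that each $(x_i^0,x_i^1)$ is a $J$-pair and

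$$c(x^0)+c(x^1)\le2R,\qquad\|h(x^0)\|\le2R,\qquad\|h(x^1)-w\|\le2R .$$

Put $d_i:=h_i(x^0_i)-h_i(\mu_i)$ and $d_i':=h_i(x_i^1)-h_i(x_i^0)$. These vectors have norm at most one, and

$$\Big\|\sum_id_i+v\Big\|\le3R,\qquad\Big\|\sum_id_i'-w\Big\|\le4R .$$

The Steinitz lemma [GS80] states that vectors in $\mathbb R^n$ of norm at most one and zero sum can be ordered so that all partial sums have norm at most $n$. Apply it to the vectors $(d_i,d_i')$ minus their average, whose norms are at most two. For $j=0,\dots,M$, let $S_j$ consist of the first $\lfloor jN/M\rfloor$ blocks in the resulting order. The sum of $(d_i,d_i')$ over $S_j$ is within $4m+1\le R$ of $j/M$ times the full sum. Hence

$$\Big\|\sum_{S_j}d_i+\frac jMv\Big\|\le4R,\qquad\Big\|\sum_{S_j}d_i'-\frac jMw\Big\|\le5R .$$

The $M+1$ points

$$\Big(\sum_{S_j}d_i+\frac jMv,\ \ \sum_{S_j}\big(c_i(x_i^0)-c_i(\mu_i)\big)\Big),\qquad j=0,\dots,M,$$

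lie in $[-4R,4R]^{m+1}$, a union of $M$ cubes of side at most $\gamma$. Two of them, with indices $j<j'$, lie in the same cube. Let $S:=S_{j'}\setminus S_j$, which may be empty, and $t:=(j'-j)/M\ge1/M$. Then

$$\Big\|\sum_Sd_i+tv\Big\|\le\gamma,\qquad\sum_S\big(c_i(x_i^0)-c_i(\mu_i)\big)\le\gamma,\qquad\Big\|\sum_Sd_i'-tw\Big\|\le10R .$$

Set $\lambda:=\tau(1-t)/t$, so that $0\le\lambda\le\gamma/(10R)$ and $\lambda tw=-(1-t)v$. Let $\tilde\mu_i=\mu_i$ for $i\notin S$. For $i\in S$, let $\tilde\mu_i$ give weights $1-\lambda$ and $\lambda$ to $x_i^0$ and $x_i^1$. The mixture $\tilde\mu$ is $J$-narrow, and

$$h(\tilde\mu)-u=\Big(\sum_Sd_i+tv\Big)+\lambda\Big(\sum_Sd_i'-tw\Big)$$

has norm at most $2\gamma$. Moreover, $c(\tilde\mu)\le c(\mu)+\gamma+2R\lambda\le c(\mu)+2\gamma$.

Finally, round $\tilde\mu$ by Lemma 1. The cost does not increase. Coordinates outside $J$ change by at most $2\delta(m+1)=\gamma$, and coordinates in $J$ by at most $m+1$. □

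**Corollary 1 (Recovery of an approximate solution)** *If a $J_m$-narrow mixture $\mu$ satisfies $c(\mu)\le c^*+2\gamma$ and $h(\mu)\in\tau F$, then $P$ contains an $\varepsilon$-solution.*

*Proof* Apply Lemma 3 successively with $J_m,J_{m-1},\dots,J_0$. Start from $u=0$ and accumulate the vectors $u'$ in $u$. For $l\ge1$, the application with $J_l$ leaves a vector $v'$ supported on $J_l$ with $\|v'\|_1\le m(m+1)$. By the definition of $J_l$,

$$v'\in m(m+1)\kappa F_{J_{l-1}}=\tau F_{J_{l-1}} .$$

A point of $P$ is narrow for every index set. Throughout the process the cost is at most $c^*+(2m+4)\gamma\le G+1$, and $\|u\|\le3(m+1)\gamma\le1$. So each application is legitimate.

The last application leaves $v'=0$. The final point satisfies $c(x)+4\|h(x)\|\le c^*+(14m+16)\gamma\le c^*+\varepsilon$, and (3) applies. □

### 3.4 Dual iterates

Let $\|\cdot\|_F$ be the norm with unit ball $F$. Its dual norm has unit ball $F^\circ$, the polar set, which is contained in the unit $\ell_1$-ball by (6).

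We need two classical facts about a nonempty compact convex set $K\subset\mathbb R^m$; see [Sch14].

- **(G1)** $K$ contains a translate of $(K-K)/(m+1)$.
- **(G2)** For any direction, $m\operatorname{vol}K$ is at least the width of $K$ in that direction times the volume of any orthogonal section. It is also at least the length of any chord in that direction times the volume of the projection of $K$ along it.

**Lemma 4 (A net of prices)** *There is a set $Y$ of at most $(1+4\Lambda/s)^m$ prices such that $\Lambda F^\circ\subset Y+sF^\circ$, and every $y\in Y$ satisfies $\|y\|_1\le B$ and $|y_k|\ge a$ for all $k\notin J_m$.*

*Proof* Take a maximal subset of $\Lambda F^\circ$ that is $s/2$-separated in the dual norm. Comparing volumes gives the bound on its cardinality.

Let $y'$ be one of its points and $K:=y'+(s/2)F^\circ$. For $k\notin J_m=J_{m+1}$ we have $\|e_k\|_F>\kappa$, so the width of $K$ in direction $e_k$ exceeds $s\kappa$. By (G2), the slab $\{|y_k|<a\}$ covers at most a fraction $2am/(s\kappa)=1/(2m)$ of $K$. Some point of $K$ therefore avoids all these slabs. Replacing each $y'$ by such a point gives $Y$. □

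---

**Algorithm 1** A CONCEPTUAL SEPARABLE SCHEME FOR GLOBALLY SOLVING (1)

**Step 0: Initialization.** Compute $\bar y$ and the first pools by Lemma 2.

**Step 1: Dual Iterates.** Compute $J_m$ and $F$ from the pools, and choose $Y$ by Lemma 4.

**Step 2: Primal Iterates.** Perform a probe at each $y\in Y$. Let $F^+$ be the set $F$ for the enlarged pools.

**Step 3: Stopping Test.** If $\operatorname{vol}F^+<2\operatorname{vol}F$, return a minimizer of $\varphi+2\|h\|$ over the finite set $P$.

**Step 4: Loop.** Go back to Step 1.

---

### 3.5 Finite termination

The next result justifies the stopping test. Its proof uses $x^*$, which the algorithm does not need to know.

**Proposition 1 (Recovery or growth)** *After Step 2, either $P$ contains an $\varepsilon$-solution or $\operatorname{vol}F^+\ge2\operatorname{vol}F$.*

*Proof* Let $J:=J_m$ and $F$ be as in Step 1, and put $D:=\Lambda F^\circ$. Within the enlarged pools, consider

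$$A_i:=\{x\in P_i:\ |h_{ik}(x)-h_{ik}(x_i^*)|\le\delta\ \text{ for all }k\notin J\},\qquad A:=\prod_iA_i .$$

Any two points of $A_i$ form a $J$-pair. Define the concave function

$$\psi(y):=\min_{x\in A}\{c(x)+\langle y,h(x)\rangle\}.$$

For $y\in Y$, the point that the probe provides for $\hat x=x_i^*$ belongs to $A_i$, by (5) and Lemma 4. Summing (4) over the blocks and using $h(x^*)=0$ gives

$$\psi(y)\le c^*+\theta(c^*+1)\le c^*+\gamma\quad\text{for all }y\in Y.\tag{7}$$

Also $\psi(0)\ge0$. By the minimax theorem, for every $W\in\mathbb R^m$,

$$\max_{y\in D}\{\psi(y)-\langle y,W\rangle\}=\min_\mu\{c(\mu)+\Lambda\|h(\mu)-W\|_F\},\tag{8}$$

where $\mu$ ranges over the mixtures supported on $A$.

Let $\Gamma:=\max_D\psi$, attained at $y^\circ$. If $\Gamma\le c^*+2\gamma$, then (8) with $W=0$ gives a $J$-narrow mixture with $c(\mu)\le c^*+2\gamma$ and $\|h(\mu)\|_F\le(G+1)/\Lambda=\tau$. Since $J_m$ and $F$ grow with the pools, Corollary 1 yields an $\varepsilon$-solution. Suppose from now on that $\Gamma>c^*+2\gamma$.

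*A superlevel set of $\psi$ is thin.* Put $\Gamma':=\Gamma+1$ and $C:=\{y\in D:\psi(y)\ge-\Gamma'\}$. This compact convex set contains $0$ and $y^\circ$. On its subset $C':=y^\circ+\lambda_0(C-y^\circ)$, concavity gives

$$\psi\ge\Gamma-2\lambda_0\Gamma'=\Gamma-\gamma\,\frac{\Gamma+1}{G+3}>c^*+\gamma .$$

The last inequality holds because its left side is strictly increasing in $\Gamma$ and is at least $c^*+\gamma$ when $\Gamma=c^*+2\gamma$.

By (7), $C'$ contains no point of $Y$, and hence no translate of $sF^\circ$. Thus $C$ contains no translate of $(s/\lambda_0)F^\circ$. By (G1), $C-C$ does not contain $F^\circ/(4m+2)$. Separation then provides $\bar w$ with $\|\bar w\|_F=1$ and $\langle y,\bar w\rangle\le1/(4m+2)$ on $C-C$. Let $W:=(4m+2)\Gamma'\bar w$. Since $0\in C$,

$$|\langle y,W\rangle|\le\Gamma'\quad\text{for all }y\in C.$$

*Thinness yields two distant mixtures.* We claim that $\psi(y)+|\langle y,W\rangle|\le2\Gamma'$ on $D$. This is clear on $C$. For $y\in D\setminus C$, choose $\alpha\in(0,1)$ with $\psi(\alpha y)=-\Gamma'$. Concavity and $\psi(0)\ge0$ give $\psi(y)\le-\Gamma'/\alpha$, while $|\langle y,W\rangle|\le\Gamma'/\alpha$. The claim follows.

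By (8), there are mixtures $\mu^+$ and $\mu^-$ supported on $A$ with

$$c(\mu^\pm)+\Lambda\|h(\mu^\pm)\mp W\|_F\le2\Gamma' .$$

Put $t:=1/(2\Gamma')\le1/2$ and

$$w:=\tfrac t2\big(h(\mu^+)-h(\mu^-)\big),\qquad v:=\tfrac t2\big(h(\mu^+)+h(\mu^-)\big).$$

Then $\|v\|_F\le1/\Lambda$ and $\|w-tW\|_F\le1/\Lambda$. As $\|tW\|_F=2m+1$, we have $\|w\|_F\ge2m$.

*The vector $w$ belongs to $F^+$.* Since $4v\in F$, there is a mixture $\nu$ with $c(\nu)+\|h(\nu)+4v\|\le R$. Combine the blockwise product coupling $(\mu^-,\mu^+)$ with the diagonal couplings $(\nu,\nu)$ and $(\bar\mu,\bar\mu)$, using weights $t$, $\frac14$ and $\frac34-t$. The result is a $J$-coupling $(\mu,\mu')$ with

$$h(\mu)+w=h(\mu')-w=\tfrac14\big(h(\nu)+4v\big)+\big(\tfrac34-t\big)h(\bar\mu).$$

Consequently,

$$c(\mu)+c(\mu')+\|h(\mu)+w\|+\|h(\mu')-w\|\le2+\frac R2+2(1+G)=R,$$

and $w\in F^+$.

*The volume doubles.* Let $\ell$ be the length of the central chord of $F$ in direction $w$, and $V$ the volume of the projection of $F$ along $w$ (with $V=1$ if $m=1$). By symmetry, no parallel chord is longer, so $\operatorname{vol}F\le\ell V$. The set $F^+$ contains $F$ and the segment $[-w,w]$, whose length is at least $2m\ell$. By (G2), $\operatorname{vol}F^+\ge2\ell V$. □

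**Theorem 1 (Finite termination)** *Under Assumption 1, Algorithm 1 stops after at most $1+m\log_2(N+R)$ iterations and returns an $\varepsilon$-solution. Each iteration performs at most $(2m/\varepsilon)^{O(m^2)}$ probes.*

*Proof* By (6), the volume of $F$ can double at most $m\log_2(N+R)$ times. When it fails to double, $P$ contains an $\varepsilon$-solution by Proposition 1, so the returned minimizer is one. Lemma 4 bounds the number of probes. □

## 4 Implementation with separable subproblems

It remains to perform probes by solving (2). Fix a block and a price $y$ with $\|y\|_1\le B$. Up to a constant, subproblem (2) with price $\bar y+y$ minimizes $f_i+r\sigma(h_i-z)$.

For a relevant point $\hat x$, write $\hat u:=h_i(\hat x)$. Since $c_i\ge0$ and $h_i$ takes values in the unit cube,

$$f_i(\hat x)-f_i(x)\le G+B\quad\text{for all }x\in X_i.\tag{9}$$

### 4.1 The sharp Lagrangian with the $\ell_1$-norm

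A change of price cancels the $\ell_1$ penalty on a whole orthant. If that orthant points in the direction in which $\langle y,\cdot\rangle$ increases, the price itself keeps the answer close to the center.

**Lemma 5 (Probes with the $\ell_1$-norm)** *For $\sigma=\|\cdot\|_1$, a probe can be performed in $(2m/\varepsilon)^{O(m^2)}$ rounds.*

*Proof* Set

$$r:=\frac{2(G+B+1)}\delta,\qquad\rho:=\Big\lceil\frac{4mr}{\theta a\delta}\Big\rceil^{-1}.$$

Then $rm\rho\le\theta a\delta/4\le1$, $B\rho\le a\delta/4$ and $\rho\le\delta/2$. Choose $\omega\in\{-1,1\}^m$ with $\omega_ky_k=|y_k|$. For each center $z\in\rho\mathbb Z^m\cap[0,1]^m$, solve (2) with penalty $r$ twice, once with price $\bar y+y$ and once with price $\bar y+y-r\omega$. This takes $2(1+1/\rho)^m$ rounds.

Given a relevant $\hat x$, choose a center $z$ with $0\le\omega_k(\hat u_k-z_k)\le\rho$ for all $k$.

*Case 1: $c_i(\hat x)>a\delta/4$.* The answer $x$ to the first subproblem satisfies

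$$f_i(x)+r\|h_i(x)-z\|_1\le f_i(\hat x)+rm\rho .$$

Since $rm\rho\le\theta c_i(\hat x)$, condition (4) holds. By (9), $\|h_i(x)-z\|\le\delta/2$, which gives (5).

*Case 2: $c_i(\hat x)\le a\delta/4$.* Let $x$ answer the second subproblem, and put $v:=h_i(x)-z$. Up to a constant, its objective value is $f_i(x)+r\sum_k(|v_k|-\omega_kv_k)$. This penalty term is nonnegative, and it vanishes at $\hat x$. Hence $f_i(x)\le f_i(\hat x)$, so (4) holds. Moreover,

$$c_i(x)+\sum_k\big[y_kv_k+r(|v_k|-\omega_kv_k)\big]\le c_i(\hat x)+\langle y,\hat u-z\rangle\le\frac{a\delta}2 .$$

Because $r\ge|y_k|$, each bracket is at least $|y_k||v_k|$. Thus $|v_k|\le\delta/2$ whenever $|y_k|\ge a$, and (5) follows. □

**Theorem 2 (Logarithmically many rounds)** *Under Assumption 1, a deterministic separable method with $\sigma=\|\cdot\|_1$ finds an $\varepsilon$-solution of (1) in at most*

$$(2m/\varepsilon)^{O(m^2)}\log N$$

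*rounds. All its prices and penalty parameters have size at most $\bar r\,(2m/\varepsilon)^{O(m)}$.*

*Proof* Combine Lemma 2, Theorem 1 and Lemma 5. □

All the subproblems of one iteration are known once Step 1 is complete. The blocks therefore need only $O(m\log(mN))$ synchronizations with the coordinator.

Theorem 2 also provides a separable procedure of prescribed accuracy for minimizing the coupled sharp Lagrangian, as required by [COS22, Assumption 4].

**Corollary 2 (Inexact minimization of the sharp Lagrangian)** *Suppose only that $b\in[0,N]^m$. Given $y\in\mathbb R^m$, $r>0$ and $q\in[1,\infty]$, let $L(x):=\varphi(x)+\langle y,h(x)\rangle+r\|h(x)\|_q$. A point with $L(x)\le\min_XL+r\varepsilon$ can be found in $(2m/\varepsilon)^{O(m^2)}\log N$ rounds of $\ell_1$ subproblems.*

*Proof* Absorb the linear term into $\varphi$. Add $N$ blocks $v_j\in[-1,1]^m$ with costs $r\|v_j\|_q$, and impose $\frac12\big(h(x)+\sum_jv_j\big)=0$. After translating the new contributions into $[0,1]^m$, this problem has the form (1).

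By the triangle inequality, its objective plus $2mr$ times the norm of its residual is at least $L(x)$. Equality holds for the feasible choice $v_j=-h(x)/N$. So its optimal value is $\min_XL$, and Assumption 1 holds with $\bar r=2mr$. Apply Theorem 2 with tolerance $\varepsilon/(2m)$. □

### 4.2 The proximal Lagrangian and other powers

A curved penalty cannot be cancelled on an open set, so the grid of centers must become finer as $N$ grows. However, only a thin slab needs to be refined.

**Lemma 6 (Probes with powers of the Euclidean norm)** *For $\sigma=\|\cdot\|_2^p$ with $p\ge1$, a probe can be performed in $(2m/\varepsilon)^{O(m^2)}N^{(m-1)/p}\log N$ rounds.*

*Proof* If $\|y\|<a$, condition (5) is void, and one round with zero penalty suffices. Suppose $\|y\|\ge a$, and set

$$r:=(G+B+1)(4/\delta)^p,\qquad\rho_\eta:=(\eta/r)^{1/p}\le\delta/4\quad\text{for }0<\eta\le1 .$$

All subproblems use price $\bar y+y$ and penalty $r$. Cover $[0,1]^m$ by $\lceil2/\delta\rceil^m$ cubes of side at most $\delta/2$, and treat each cube $Q$ separately. Call an answer $x$ *good* if $h_i(x)$ is within $\delta$ of every point of $Q$.

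Let $\hat x$ be relevant with $\hat u\in Q$. If $\|z-\hat u\|_2\le\rho_\eta$, the answer for center $z$ satisfies

$$f_i(x)+r\|h_i(x)-z\|_2^p\le f_i(\hat x)+\eta.\tag{10}$$

By (9), $\|h_i(x)-z\|_2\le\delta/4$, so this answer is good.

We run stages $\eta=1,\frac12,\frac14,\dots$, ending with the first $\eta\le\theta/N$. Let $t$ be the least value of $f_i$ among the good answers so far. We maintain that, after stage $\eta$,

$$t\le f_i(\hat x)+\max\{\eta,\theta c_i(\hat x)\}\quad\text{for every relevant $\hat x$ with }\hat u\in Q.\tag{11}$$

After the last stage this gives (4) and (5).

Stage $\eta$ uses as centers the points of $(\rho_\eta/m)\mathbb Z^m$ within $\ell_\infty$-distance $\rho_\eta/m$ of a set $Q_\eta\subset Q$. Thus (10) is available whenever $\hat u\in Q_\eta$. We take $Q_1:=Q$, which establishes (11) for $\eta=1$. If no good answer appears, $Q$ contains no relevant $\hat u$ and is discarded. At later stages, using the value of $t$ at the start of the stage, take

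$$Q_\eta:=\{u\in Q:\ t-4\eta/\theta\le\langle y,u\rangle\le t\}.$$

If $\theta c_i(\hat x)\ge2\eta$ or $t\le f_i(\hat x)$, then (11) already holds for $\hat x$. Otherwise $t-2\eta\le f_i(\hat x)<t$ and $c_i(\hat x)<2\eta/\theta$. In that case $\hat u\in Q_\eta$, and (10) gives (11).

To count the centers for $\eta<1$, choose $k$ with $|y_k|=\|y\|$. The other coordinates of $z$ take at most $(m/\rho_\eta+3)^{m-1}$ values. The number $\langle y,z\rangle$ lies in an interval of length $4\eta/\theta+2\|y\|_1\rho_\eta/m$. Once the other coordinates are fixed, $z_k$ therefore takes at most $1+2m+4m\eta/(\theta a\rho_\eta)$ values. Finally,

$$\eta/\rho_\eta\le r^{1/p}\le4(G+B+1)/\delta,\qquad1/\rho_\eta\le r^{1/p}(2N/\theta)^{1/p}.$$

The first stage has at most $(mr^{1/p}+3)^m$ centers, and there are at most $2+\log_2(N/\theta)$ stages. The stated bound follows. □

**Theorem 3 (Upper bound for powers)** *Under Assumption 1, for $\sigma=\|\cdot\|_2^p$ with $p\ge1$, a deterministic separable method finds an $\varepsilon$-solution of (1) in at most $(2m/\varepsilon)^{O(m^2)}N^{(m-1)/p}\log^2N$ rounds.*

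*Proof* Combine Lemma 2, Theorem 1 and Lemma 6. □

## 5 Lower bounds

A possibly randomized separable method is *successful in $T$ rounds* if it uses at most $T$ rounds and returns an $\varepsilon$-solution with probability at least $1/2$. This is required for every instance satisfying Assumption 1, whichever minimizers the blocks return.

### 5.1 Dependence on the number of blocks

**Theorem 4 (Euclidean penalties need polynomially many rounds)** *Let $\varepsilon\le1/4$, and consider a separable method that is successful in $T$ rounds.*

*(i) If $\sigma=\|\cdot\|_2^p$ with $p\ge2$ and $m\ge2$, then $T\ge18^{-m}N^{(m-1)/p}$.*

*(ii) If $\sigma=\|\cdot\|_2$ and $m\ge3$, then $T\ge N^{(m-2)/2}/C_m$, where $C_m$ depends only on $m$.*

*Proof* Put $n:=\lfloor N/2\rfloor\ge N/3$ and $\zeta:=1/(2n)$. Draw $\xi_1,\dots,\xi_N$ independently and uniformly from $\Xi:=[\frac14,\frac34]^{m-1}$. Let $\varphi_i=0$, let $h_i$ be the identity, and take

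$$X_i:=\big([0,1]^{m-1}\times\{0,1\}\big)\cup\{(\xi_i,\zeta)\},\qquad b:=\big(\tfrac N2,\dots,\tfrac N2,\lfloor n/2\rfloor+\tfrac12\big).$$

Each block consists of two opposite facets of the cube and one *hidden point*.

To see that the instance is feasible, place $n$ blocks at their hidden points, $\lfloor n/2\rfloor$ on the top facet, and the rest on the bottom facet. The $N-n\ge N/2$ blocks on facets can match the first $m-1$ coordinates of $b$. Assumption 1 then holds with $\bar r=1$. Considering the last coordinate modulo one shows that every $\varepsilon$-solution uses at least $n/2$ hidden points.

For a triple $(y,z,r)$, let $q(u):=\langle y,u\rangle+r\sigma(u-z)$, and let $q_0$ be the minimum of $q$ over the two facets. Block $i$ returns the lexicographically first minimizer on the facets, unless $\xi_i$ belongs to

$$E:=\{\xi\in\Xi:\ q(\xi,\zeta)<q_0\}.$$

Suppose every such set has probability at most $\pi$. Fix the random choices of the method and all $\xi_j$ with $j\ne i$. Until block $i$ returns its hidden point, the triples it receives do not depend on $\xi_i$. It therefore returns that point with probability at most $T\pi$. Success requires the expected number of returned hidden points to be at least $n/4$. Hence $NT\pi\ge n/4$, and

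$$T\ge1/(12\pi).\tag{12}$$

It remains to estimate $\pi$. If $r=0$ then $E$ is empty, so let $r>0$. For $\xi,\xi'$ in the closure of $E$, with midpoint $\bar\xi$,

$$\tfrac12q(\xi,\zeta)+\tfrac12q(\xi',\zeta)\le q_0\le(1-\zeta)q(\bar\xi,0)+\zeta q(\bar\xi,1).$$

The linear terms cancel. With $v:=(\bar\xi,\zeta)-z$ and $w:=\frac12(\xi-\xi',0)$, we obtain

$$\frac{\sigma(v+w)+\sigma(v-w)}2-\sigma(v)\le(1-\zeta)\sigma(v-\zeta e_m)+\zeta\sigma\big(v+(1-\zeta)e_m\big)-\sigma(v).\tag{13}$$

If $t\mapsto\sigma(v+te_m)$ is twice differentiable on $[-1,1]$, the right side is at most $\zeta/2$ times the supremum of its second derivative there. Write $\alpha:=\|v\|_2$.

*(i)* Let $\beta:=\|w\|_2$. By convexity of $t\mapsto t^{p/2}$, the left side of (13) is at least

$$(\alpha^2+\beta^2)^{p/2}-\alpha^p\ge(\alpha^2+\beta^2)^{p/2-1}\beta^2 .$$

The second derivative is at most $p^2(2\alpha^2+2)^{p/2-1}$. Since $(\alpha^2+\beta^2)/(\alpha^2+1)\ge\min\{\beta,1\}^2$, it follows that

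$$\min\{\beta,1\}^p\le(p/2)^2\,2^{p/2}\zeta\le3^p\zeta .$$

Thus either $3\zeta^{1/p}\ge1$, or $E$ has diameter at most $6\zeta^{1/p}$. In both cases its probability is at most $(12\zeta^{1/p})^{m-1}\le(18N^{-1/p})^{m-1}$. Now (12) gives (i).

*(ii)* Let $w_\perp$ be the component of $w$ orthogonal to $v$, and now let $\beta:=\|w_\perp\|_2\le\sqrt m$. By Minkowski's inequality, the left side of (13) is at least $\sqrt{\alpha^2+\beta^2}-\alpha$. When $\beta>0$, this is at least $\beta^2/(2\alpha+\beta)$.

The right side is at most $2\zeta$ by Lipschitz continuity. If $\alpha\ge2$, it is also at most $\zeta/\alpha$, since the second derivative is at most $1/(\alpha-1)$. In all cases,

$$\beta^2\le2(4+\sqrt m)\zeta .$$

Choose $\xi$ so that $(\xi,\zeta)$ is farthest from $z$, which ensures $\|v+w\|_2\ge\alpha$ for every $\xi'$. If this farthest distance is zero, $E$ has probability zero. Otherwise, the distance from $(\xi',\zeta)$ to the line through $z$ and $(\xi,\zeta)$ equals $2\alpha\beta/\|v+w\|_2\le2\beta$.

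So $E$ lies within distance $2\sqrt{2(4+\sqrt m)\zeta}$ of a line in $\mathbb R^{m-1}$. Its probability is at most $\zeta^{(m-2)/2}$ times a constant depending on $m$, and (12) gives (ii). □

*Remark 1* Each block in this proof is a union of three polytopes, and its convex hull is the unit cube. The bounds therefore hold for mixed-integer linear blocks, even if their convex hulls are given to the method. For $p=2$ they cover any rule for updating multipliers, centers and penalties around ADMM-type block subproblems, including bundle updates. □

### 5.2 Dependence on the number of constraints

The last result is a standard communication argument, in the spirit of [NS06]. It shows that the factor depending on $m$ and $\varepsilon$ in Theorem 2 cannot be polynomial in $m$.

**Proposition 2 (Exponential dependence on $m$)** *For any $\sigma$ and any $\varepsilon\le1/4$, a separable method that is successful in $T$ rounds has $T=\Omega\big((2\varepsilon)^{-m}/(m\log(1/\varepsilon))\big)$.*

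*Proof* Let $Z:=2\varepsilon\mathbb Z^m\cap[0,1]^m$, so that $(2\varepsilon)^{-m}\le|Z|\le\varepsilon^{-m}$. Two players hold nonempty sets $U,V\subset Z$. Take $b=(1,\dots,1)$, $X_1=U$, $X_2=b-V$, and $X_i=\{0\}$ for $i>2$, with zero costs and identity maps $h_i$. The instance is feasible exactly when $U$ and $V$ intersect, and then any $\varepsilon$-solution exhibits a common element.

With shared randomness, the players can simulate $T$ rounds by exchanging $2T\lceil\log_2|Z|\rceil$ bits. Two independent simulations decide disjointness with error at most $1/4$. This task requires $\Omega(|Z|)$ bits [KS92]. □

## 6 Conclusions

For a fixed number of coupling constraints and a fixed tolerance, the strong duality of the sharp Lagrangian can be exploited with separable subproblems in $O(\log N)$ rounds. The augmenting function placed in the subproblems is decisive. The $\ell_1$-norm achieves this bound, whereas the proximal term costs $N^{(m-1)/2}$ rounds, up to logarithmic factors, even with the best coordination.

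These statements concern the information exchanged with the blocks, and they assume global solution of the subproblems. The constants are large, and Step 3 is a multiple-choice knapsack problem whose cost we have not counted. We make no claim that Algorithm 1 is practical as written.

Two gaps remain. The exponent of $1/\varepsilon$ is of order $m^2$ in Theorem 2 and of order $m$ in Proposition 2. For the unsquared Euclidean norm, Theorems 3 and 4 do not determine the exact power of $N$.
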